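\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\defeq}{\triangleq}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Iterates of Adaptive Alternating Minimization: Convergence up to Period Four,\\ Arbitrary Dynamics from Period Five}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Niesen, Shah, and Wornell studied alternating minimization over sets that vary in time and converge. They gave conditions under which every limit point of the iterates is optimal. We ask whether the iterates themselves converge. We treat their main example, the decomposition of a mixture, when the weights are not identifiable and the data approach their limit through a damped oscillation of period $L$.

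The answer changes between $L=4$ and $L=5$. For $2\le L\le4$ and almost every instance, the iterates converge however slowly the oscillation dies out. If the amplitudes are not square summable, the limit does not even depend on the initial point. For every $L\ge5$, the iterates can wander through the set of optimal solutions forever, on an open set of instances. Their motion can approximate any smooth flow in any dimension, and can be chaotic. The same threshold governs the ordered subsets EM algorithm with identical blocks and weakly inconsistent data.
\end{abstract}

\section{Introduction}

\subsection{Background}

Let $\mu_1,\dots,\mu_I$ be strictly positive distributions on a finite set $\cY$. Let $\Delta$ be the probability simplex in $\R^I$, and write $Mc\defeq\sum_ic_i\mu_i$. Given distributions $p_n$ on $\cY$, consider the sets of joint distributions
\[
\mathcal P_n\defeq\Big\{P:\sum_iP(i,y)=p_n(y)\Big\},\qquad
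\mathcal Q\defeq\{Q:Q(i,y)=c_i\mu_i(y),\ c\in\Delta\}.
\]
Minimizing the divergence $D(P\|Q)$ first over $\mathcal P_n$ and then over $\mathcal Q$ changes the weights according to
\begin{equation}\label{eq:aam}
c^{n+1}_i=c^n_i\sum_{y}\frac{\mu_i(y)\,p_n(y)}{(Mc^n)(y)}.
\end{equation}
For constant data this is the EM algorithm for mixture weights, or Cover's portfolio algorithm \cite{cover}. In that case the iterates converge even when there are many minimizers.

\begin{theorem}[Csisz\'ar and Tusn\'ady \cite{ct}]\label{thm:ct}
If $p_n=p$ for all $n$ and $c^0$ is strictly positive, then $c^n$ converges to a minimizer of $D(p\|Mc)$ over $\Delta$.
\end{theorem}

When $p_n\to p$, recursion \eqref{eq:aam} is the main example of the adaptive alternating minimization (AAM) algorithm of Niesen, Shah, and Wornell \cite{nsw}.\footnote{In \cite{nsw} the weights are also kept above a positive floor, which makes $D$ continuous. We take the floor to be zero. The nonconvergent trajectories below stay away from the boundary of $\Delta$, so a small positive floor does not affect them.} Under a summability condition on the variation of the sets, they prove that the values converge and that all limit points are optimal. They do not address whether there is only one limit point.

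\subsection{Our Contribution}

We ask what remains of Theorem~\ref{thm:ct} when the sets move. Suppose that the optimal weights form a polytope $\cF=\{c\in\Delta:Mc=p\}$ of positive dimension. Each change in the data then displaces the iterate slightly along $\cF$. For almost every $p$, these displacements are summable if $\sum_n|p_{n+1}-p_n|^2<\infty$ (Proposition~\ref{prop:l2}).

The simplest data that can violate this condition are damped oscillations, in which a pattern of length $L$ is repeated with amplitudes $\eps_k\downarrow0$. For these we prove the following.
\begin{itemize}
\item If $2\le L\le4$, then for almost every instance the iterates converge, with no condition on the rate of decay. If $\sum_k\eps_k^2=\infty$, the limit is the same for all initial points and all such amplitude sequences (Theorem~\ref{thm:four}).
\item If $L\ge5$, the motion along $\cF$ can approximate any smooth flow (Theorem~\ref{thm:five}). On an open set of instances, convergence fails for \emph{every} sufficiently small amplitude sequence with $\sum_k\eps_k^2=\infty$ (Corollary~\ref{cor:chaos}).
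\end{itemize}
Thus slow oscillations, which one might expect to be easier to track, are the ones that can prevent convergence.

The closest earlier results concern projections in Hilbert space. De Bernardi and Miglierina \cite{dm1,dm2} give conditions on the limit sets under which perturbed alternating projections converge or approach the solution set. Periodic projections onto compact convex sets approach a cycle for every period \cite{gpr}. These cycles have a variational description for two sets but not for three \cite{bcc}. Nonconvergence of the iterates is known for fixed nonconvex problems \cite{bn,vaida}; here all sets are convex. We know of no earlier result on \eqref{eq:aam} in which the period decides convergence.

Several of our tools are borrowed. Second-order drift along a manifold of equilibria is familiar for random perturbations \cite{katz,lwa}, and we compare iterates with a flow in the manner of \cite{bh}. Divergence is a standard Lyapunov function for monotone replicator dynamics \cite{hs}. Theorem~\ref{thm:five} is in the spirit of the universality results \cite{smale76,afp}, and it extracts polynomials by differentiating in a scale parameter, as in \cite{llps}. The new ingredients are the identity \eqref{eq:key}, which locates the threshold, and the construction showing that the drift is unrestricted beyond it.

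\subsection{Organization}

Section~\ref{sec:prelim} collects notation and one-step estimates. Section~\ref{sec:main} states and proves the main results. Section~\ref{sec:os} applies them to ordered subsets, and Section~\ref{sec:concl} concludes.

\section{Notations and Technical Preliminaries}\label{sec:prelim}

A dot denotes the standard scalar product. Products, quotients, and logarithms of vectors are entrywise. Let $\Delta^\circ$ be the set of strictly positive points of $\Delta$. Initial points are always taken in $\Delta^\circ$.

We assume that $|\cY|=N+1\ge2$, that $I>N+1$, that the $\mu_i$ span $\R^\cY$, and that $p\in M\Delta^\circ$. Put
\[
\cF\defeq\{c\in\Delta:Mc=p\},\qquad\cT\defeq\ker M,
\]
and let $\Pi$ be the orthogonal projection onto $\cT$. Call $(\mu,p)$ \emph{regular} if $\{\mu_i:c_i>0\}$ spans $\R^\cY$ for every $c\in\cF$. By Carath\'eodory's theorem, this says that $p$ is not a mixture of $N$ of the $\mu_i$. Regularity is thus an open condition that holds for almost every $p$. We assume it unless stated otherwise.

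Give $E\defeq\{\phi\in\R^\cY:p\cdot\phi=0\}$ and its complexification $E_{\mathbb C}$ the inner product $\ip{\phi}{\phi'}\defeq\sum_yp(y)\overline{\phi(y)}\phi'(y)$. For $c\in\R^I$ define
\[
a_i\defeq\frac{\mu_i}{p}-1\in E,\qquad m(c)\defeq\sum_ic_ia_i,\qquad H(c)\phi\defeq\sum_ic_i\ip{a_i}{\phi}a_i.
\]
Then $\cF=\{c\in\Delta:m(c)=0\}$, and $\ip{a_i}{\phi}=\mu_i\cdot\phi$ for $\phi\in E$. For $c\in\cF$ and $0\ne\phi\in E$, regularity and the strict Jensen inequality give
\[
0<\ip{\phi}{H(c)\phi}=\sum_ic_i(\mu_i\cdot\phi)^2<\sum_ic_i\,\mu_i\cdot\phi^2=|\phi|^2.
\]
By compactness there is $\kappa>0$ such that
\begin{equation}\label{eq:H}
\kappa\preceq H(c)\preceq1-\kappa\qquad\text{for all $c\in\Delta$ with $|m(c)|\le\kappa$.}
\end{equation}
Constants $C<\infty$ and $\rho<1$ may change from line to line. They, and the constants in $O(\cdot)$, do not depend on the iterate or on the amplitudes.

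\subsection{Some Lemmas}

\begin{lemma}\label{lem:step}
Apply one step of \eqref{eq:aam} to $c\in\Delta$ with data $p(1+v)$, where $v\in E$. Write the result as $c^+=cr$, with $r_i$ the sum in \eqref{eq:aam}. Put $m=m(c)$ and $\delta=v-m$. Then, for $\xi\in\cT$ and $q\in\cF$,
\begin{align}
r_i-1&=\ip{a_i}{\delta}+O(|m||\delta|),& m(c^+)&=m+H(c)\delta+O(|m||\delta|),\label{eq:step1}\\
\xi\cdot(r-1)&=0,& q\cdot(r-1)&=-\ip{m}{\delta}+O(|m|^2|\delta|).\label{eq:step2}
\end{align}
\end{lemma}
\begin{proof}
Since $p\cdot a_i=p\cdot\delta=0$,
\[
r_i=p\cdot\frac{(1+a_i)(1+v)}{1+m}=1+p\cdot\frac{(a_i-m)\delta}{1+m}.
\]
The function $1+m=Mc/p$ is bounded away from zero. All four claims follow, using $\sum_i\xi_i=0$ and $m(\xi)=m(q)=0$.
\end{proof}

\begin{lemma}\label{lem:approach}
If $|m|$ and $|v|$ are small, then $|m(c^+)|\le\rho|m|+C|v|$. If $p_n=p(1+v_n)$ and $\bar v\defeq\limsup_n|v_n|$ is small, then $\limsup_n|m(c^n)|\le C\bar v$ for every $c^0\in\Delta^\circ$.
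\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq:H} and \eqref{eq:step1}. Jensen's inequality gives $\log r_i\ge\mu_i\cdot\log(p_n/Mc^n)$. Hence, for $q\in\cF$,
\[
D(q\|c^n)-D(q\|c^{n+1})\ge D(p\|Mc^n)-D(p\|p_n).
\]
As $D(q\|c^n)\ge0$, the right side has nonpositive lower limit. Pinsker's inequality and the bound $D(p\|p_n)\le C|v_n|^2$ give $\liminf_n|m(c^n)|\le C\bar v$. From some time on the first claim therefore applies at every step, and the second follows.
\end{proof}

The position along $\cF$ will be measured by $x(c)\defeq\Pi\log c$. The first part of the next lemma is the usual parametrization of a log-linear model.

\begin{lemma}\label{lem:coord}
The map $x$ is a diffeomorphism from $\cF\cap\Delta^\circ$ onto $\cT$. Its inverse $\gamma$ is Lipschitz and has a symmetric positive definite derivative. Moreover,
\[
|c-\gamma(x(c))|\le C|m(c)|\qquad\text{for all }c\in\Delta^\circ.
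\]
\end{lemma}
\begin{proof}
For $x\in\cT$, the function $c\cdot\log c-x\cdot c$ has a unique minimizer $\gamma(x)$ on $\cF$. It is strictly positive and is characterized by $\Pi\log c=x$. The derivative of $\gamma$ is the inverse of $\Pi\operatorname{diag}(1/c)|_{\cT}\succeq1$.

For the last claim we may assume that $m=m(c)$ is small. For $t\in[0,1]$, let $c(t)$ minimize the same function, with $x=x(c)$, over $\{c'\in\Delta:m(c')=tm\}$. This is a smooth path in $\Delta^\circ$ from $\gamma(x(c))$ to $c$, along which $\Pi\log c(t)$ is constant. Hence $\dot c_i(t)=c_i(t)\ip{a_i-tm}{\lambda}$ for some $\lambda=\lambda(t)\in E$. Differentiating the constraint gives
\[
H(c(t))\lambda-t^2\ip{m}{\lambda}m=m.
\]
By \eqref{eq:H}, $|\lambda|\le C|m|$, and so $|\dot c|\le C|m|$.
\end{proof}

\begin{proposition}\label{prop:l2}
If $p_n\to p$ and $\sum_n|p_{n+1}-p_n|^2<\infty$, then $c^n$ converges to a point of $\cF$.
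\end{proposition}
\begin{proof}
By Lemma~\ref{lem:approach}, $m(c^n)\to0$. Put $\delta_n=v_n-m(c^n)$. By \eqref{eq:H} and \eqref{eq:step1}, $|\delta_{n+1}|\le\rho|\delta_n|+|v_{n+1}-v_n|$ for large $n$. Thus $\sum_n|\delta_n|^2<\infty$. By \eqref{eq:step2}, $x(c^{n+1})-x(c^n)=O(|\delta_n|^2)$. So $x(c^n)$ converges, and Lemma~\ref{lem:coord} applies.
\end{proof}

This covers, almost surely, the empirical distributions of i.i.d.\ samples considered in \cite{nsw}, whose increments are $O(1/n)$.

\section{Adaptive Alternating Minimization with Oscillating Sets}\label{sec:main}

\subsection{Problem Statement}

Fix $L\ge2$ and a pattern $u_0,\dots,u_{L-1}\in E$. The data are
\begin{equation}\label{eq:data}
p_{kL+l}=p\,(1+\eps_ku_l),\qquad k\ge0,\quad0\le l<L,
\end{equation}
where $\eps_0\ge\eps_1\ge\dots>0$ and $1+\eps_0u_l\ge0$. If $\eps_k\to0$, the sets $\mathcal P_n$ converge in Hausdorff distance, and all limit points of $c^n$ are optimal by Lemma~\ref{lem:approach}. We want to know whether $c^n$ converges.

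An \emph{instance} is a triple $(\mu,p,u)$. In the coordinates $(\mu_i,p,pu_l)$, the instances form an open subset of an affine space of dimension $(I+1+L)N$. The terms ``open'' and ``almost every'' refer to this space.

\subsection{The Drift}

For $c$ near $\cF$, freeze $H=H(c)$ and consider the linear part of \eqref{eq:step1}:
\begin{equation}\label{eq:lin}
b_{l+1}=b_l+Hw_l,\qquad w_l=u_l-b_l.
\end{equation}
By \eqref{eq:H} it has a unique $L$-periodic solution $b_l(c),w_l(c)$, which is smooth in $c$. Expand $u_l=\sum_z\hat u_zz^l$ over the $L$th roots of unity, and expand $w_l$ likewise. Then $\hat w_1=0$, and
\begin{equation}\label{eq:res}
(1-z-H(c))\,\hat w_z=(1-z)\,\hat u_z\qquad(z\ne1).
\end{equation}
Define
\begin{equation}\label{eq:g}
g_i(c)\defeq\frac12\sum_{l=0}^{L-1}\ip{a_i}{w_l(c)}^2=\frac L2\sum_{z\ne1}|\mu_i\cdot\hat w_z|^2,
\qquad f(x)\defeq-\Pi g(\gamma(x)).
\end{equation}
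We call $f$ the \emph{drift}. It is a bounded Lipschitz vector field on $\cT$. Let $\varphi$ be its flow.

Put
\[
x_k\defeq x(c^{kL}),\qquad s_k\defeq\eps_k+|m(c^{kL})|,\qquad t_k\defeq\sum_{j<k}\eps_j^2,
\]
and let $X$ be the piecewise linear path with $X(t_k)=x_k$.

\begin{proposition}\label{prop:track}
Suppose that $\sum_k\eps_k^2=\infty$. If $s_j$ is sufficiently small, then
\[
|X(t+\tau)-\varphi_\tau(X(t))|\le Cs_j\qquad\text{for all $t\ge t_j$ and $0\le\tau\le2$.}
\]
\end{proposition}

If $\eps_j\to0$, then $s_j\to0$ by Lemma~\ref{lem:approach}. Every trajectory then follows the drift more and more closely.

\subsection{Main Results}

\begin{theorem}\label{thm:four}
Let $2\le L\le4$ and $\eps_k\to0$.
\begin{itemize}
\item[(a)] For every regular instance, $c^n$ converges if $\sum_k\eps_k^3<\infty$.
\item[(b)] For almost every instance, $c^n$ converges for all $c^0\in\Delta^\circ$ and all such sequences $\{\eps_k\}$. Whenever $\sum_k\eps_k^2=\infty$, the limit is a point $c^\star\in\cF$ that depends only on the instance.
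\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:five}
Let $L\ge5$. Let $f_0$ be a smooth vector field on $\R^d$, let $B\subset\R^d$ be a closed ball, and let $\eta>0$. For suitable $I$ and $N$, there is a nonempty open set of regular instances with $\dim\cT=d$ whose drift satisfies
\[
\|f-f_0\|_{C^1(B)}<\eta
\]
in suitable linear coordinates on $\cT$.
\end{theorem}

\begin{corollary}\label{cor:chaos}
Let $L\ge5$. Each of the following holds on a nonempty open set of instances, for all amplitude sequences with $\sum_k\eps_k^2=\infty$ and $\eps_0$ below a threshold depending on the instance.
\begin{itemize}
\item[(a)] For a nonempty open set of initial points, $c^{kL}$ stays in a compact subset of $\Delta^\circ$ and does not converge.
\item[(b)] There are disjoint compact sets $V_0,V_1,V_2\subset\cT$ with the following property. For every binary sequence $\{\sigma_j\}$, there is an initial point for which $X$ visits these sets in exactly the order $V_{\sigma_0},V_2,V_{\sigma_1},V_2,\dots$, ignoring consecutive repetitions.
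\end{itemize}
\end{corollary}

\begin{remark}
The threshold is a cutoff frequency, at one quarter of the iteration rate. The proof of Theorem~\ref{thm:four}(a) works for any $L$ if $\hat u_z=0$ whenever $0<\re z<1$. The construction for Theorem~\ref{thm:five} needs only one conjugate pair of frequencies with $0<\re z<1$. Such $L$th roots of unity exist exactly when $L\ge5$.
\end{remark}

\subsection{Proof of Proposition \ref{prop:track}}

Let $\Phi_\eps$ denote one period of \eqref{eq:aam} at amplitude $\eps$. Define the transient $e$ and the error scale $\cE$ by
\[
e\defeq m(c)-\eps b_0(c),\qquad\cE\defeq|\eps|^3+|\eps||e|+|e|^2.
\]

\begin{lemma}\label{lem:period}
Let $c\in\Delta$ and $\eps\in\R$, with $s=|\eps|+|m(c)|$ small. Put $c^+=\Phi_\eps(c)$ and $e^+=m(c^+)-\eps b_0(c^+)$. Let $c^+/c$ denote the product of the $L$ multipliers $r$. Then, for $q\in\cF$,
\begin{align}
e^+&=(1-H(c))^Le+O(\eps^2+|e|^2),\label{eq:p1}\\
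\Pi\log(c^+/c)&=-\eps^2\,\Pi g(c)+O(\cE),\label{eq:p2}\\
q\cdot\log(c^+/c)&=\eps^2(c-q)\cdot g(c)+O(\cE).\label{eq:p3}
\end{align}
\end{lemma}
\begin{proof}
During the period the iterate stays within $O(s)$ of $c$, and $s=O(|\eps|+|e|)$. By \eqref{eq:step1} and \eqref{eq:lin}, the value of $m$ after $l$ steps is
\[
m_l=\eps b_l(c)+(1-H(c))^le+O(s^2).
\]
Taking $l=L$ gives \eqref{eq:p1}. It also follows that $m_l=\eps b_l+O(|e|+\eps^2)$ and $\eps u_l-m_l=\eps w_l+O(|e|+\eps^2)$.

Insert these into Lemma~\ref{lem:step} and use $\log r=(r-1)-\frac12(r-1)^2+O(s^3)$. Summing over $l$ gives \eqref{eq:p2} and
\[
q\cdot\log(c^+/c)=-\eps^2\sum_l\ip{b_l}{w_l}-\eps^2q\cdot g(c)+O(\cE).
\]
By \eqref{eq:lin},
\[
\ip{b_{l+1}}{H^{-1}b_{l+1}}-\ip{b_l}{H^{-1}b_l}=2\ip{b_l}{w_l}+\ip{w_l}{Hw_l}.
\]
The left side sums to zero over a period. Hence $-\sum_l\ip{b_l}{w_l}=c\cdot g(c)$, which proves \eqref{eq:p3}.
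\end{proof}

Let $e_k$ and $\cE_k$ be the values of $e$ and $\cE$ at $(c^{kL},\eps_k)$, and suppose that $s_j$ is small. By Lemma~\ref{lem:approach}, $s_k\le Cs_j$ for all $k\ge j$. By \eqref{eq:p1},
\begin{equation}\label{eq:e}
|e_{k+1}|\le\rho|e_k|+C(\eps_k^2+\eps_k-\eps_{k+1}).
\end{equation}
Put $Y_k\defeq\eps_k|e_k|+|e_k|^2$. We use $(\rho a+b)^2\le\rho a^2+b^2/(1-\rho)$ and
$(\eps_k-\eps_{k+1})^2\le\eps_k(\eps_k-\eps_{k+1})\le\eps_k^2-\eps_{k+1}^2$ to obtain
\[
Y_{k+1}\le\rho Y_k+C(\eps_k^3+\eps_k^2-\eps_{k+1}^2).
\]
Summation yields
\begin{equation}\label{eq:sum}
\sum_{i=j}^{k-1}\cE_i\le Cs_j^2+C\sum_{i=j}^{k-1}\eps_i^3\qquad(k>j).
\end{equation}

By Lemma~\ref{lem:coord}, replacing $c^{kL}$ by $\gamma(x_k)$ on the right side of \eqref{eq:p2} or \eqref{eq:p3} costs $O(\eps_k^2s_k)=O(\cE_k)$. In particular,
\[
x_{k+1}=x_k+\eps_k^2f(x_k)+O(\cE_k).
\]
This is a perturbed Euler scheme for $f$ whose steps have length $O(s_j^2)$. By \eqref{eq:sum}, the perturbations add up to $O(s_j)$ on any time interval of length $2$ after $t_j$. The discrete Gronwall inequality completes the proof. \qed

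\subsection{Proof of Theorem \ref{thm:four}}

Define the set of \emph{equilibria}
\[
\cS\defeq\{q\in\cF:(c-q)\cdot g(q)\ge0\text{ for all }c\in\cF\}.
\]
This variational inequality has a solution because $g$ is continuous and $\cF$ is compact and convex. Its solution set is convex if $g$ is monotone on $\cF$, that is, if $(c-c')\cdot(g(c)-g(c'))\ge0$ for all $c,c'\in\cF$. See \cite{ks} for both facts. By linear programming duality, $q\in\cF$ lies in $\cS$ if and only if some $\lambda\in\R^\cY$ satisfies
\begin{equation}\label{eq:kkt}
g_i(q)\ge\mu_i\cdot\lambda\quad\text{for all $i$, with equality if $q_i>0$.}
\end{equation}
Write $g'$ for the derivative of $g$.

\begin{lemma}\label{lem:mono}
Let $L\le4$, $c\in\cF$, and $\xi\in\cT$. Then $\xi\cdot g'(c)\xi\ge0$, and equality implies that $g$ is constant on $(c+\R\xi)\cap\cF$. Consequently $g$ is monotone on $\cF$, and for $q\in\cS$,
\[
\psi_q(c)\defeq(c-q)\cdot g(c)\ge0,\quad\text{with equality only if }c\in\cS.
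\]
\end{lemma}
\begin{proof}
Let $\dot w_z$ be the derivative of $\hat w_z$ in the direction $\xi$. By \eqref{eq:res},
\[
(1-z-H(c))\dot w_z=H(\xi)\hat w_z.
\]
Differentiating $\xi\cdot g=\frac L2\sum_{z\ne1}\ip{\hat w_z}{H(\xi)\hat w_z}$ therefore gives
\begin{equation}\label{eq:key}
\xi\cdot g'(c)\xi=L\sum_{z\ne1}\big\langle\dot w_z,\,(1-\re z-H(c))\,\dot w_z\big\rangle.
\end{equation}
For $L\le4$, every $z\ne1$ has $\re z\le0$. Each operator in \eqref{eq:key} is then positive definite by \eqref{eq:H}. If the sum vanishes, then $H(\xi)\hat w_z=0$ for all $z$. The same $\hat w_z$ then solves \eqref{eq:res} at $c+t\xi$, so $g$ is constant along that line.

Integration along segments gives monotonicity. Both terms in
\[
\psi_q(c)=(c-q)\cdot(g(c)-g(q))+(c-q)\cdot g(q)
\]
are thus nonnegative. If both vanish, then $g(c)=g(q)$, and $(c'-c)\cdot g(c)=(c'-q)\cdot g(q)\ge0$ for all $c'\in\cF$.
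\end{proof}

\begin{lemma}\label{lem:generic}
Let $2\le L\le4$. For almost every instance, $\cS$ is a single point $c^\star$, and the inequalities \eqref{eq:kkt} are strict outside its support.
\end{lemma}
\begin{proof}
We may assume that the $u_l$ are not all equal, so that the $w_l$ are not all zero. Fix a letter $y_0$ and index sets $\emptyset\ne J\subset J'$. Let $Z_{J,J'}$ be the semialgebraic set of tuples $(q,\lambda,\bar w,\bar u,\mu)$ such that
\begin{itemize}
\item $q\in\Delta$ has support $J$, and $\lambda\in\R^\cY$;
\item $\bar u,\bar w_0,\dots,\bar w_{L-1}\in\R^\cY$ vanish at $y_0$, and the $\bar w_l$ sum to zero but are not all zero;
\item the $\mu_i$ are positive distributions, and $\frac12\sum_l(\mu_i\cdot\bar w_l)^2=\mu_i\cdot\lambda$ for $i\in J'$.
\end{itemize}
Some $\bar w_l$ is nonconstant. For fixed $(\lambda,\bar w)$, the last condition therefore confines each $\mu_i$ with $i\in J'$ to a proper quadric. Hence
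\begin{align*}
\dim Z_{J,J'}&\le(|J|-1)+(N+1)+(L-1)N+N+(IN-|J'|)\\
&=(I+1+L)N-|J'\setminus J|.
\end{align*}

Map each tuple to a triple $(\mu,p,u)$ as follows. Put $p=Mq$, $w_l=\bar w_l-p\cdot\bar w_l$, and $\hat u_1=\bar u-p\cdot\bar u$. Define the other $\hat u_z$ by \eqref{eq:res} with $c=q$.

Take an equilibrium $q$ of a given instance, with support $J$ and with equality in \eqref{eq:kkt} on $J'$. It occurs in a tuple of $Z_{J,J'}$ that is mapped to this instance. Indeed, adding constants to the $w_l$ changes $\frac12\sum_l(\mu_i\cdot w_l)^2$ by an affine function of $\mu_i$, which can be absorbed in $\lambda$.

A semialgebraic map from a set of dimension at most $n$ to $\R^n$ has finite fibers almost everywhere. If the dimension is less than $n$, almost all fibers are empty \cite{bcr}. So for almost every instance $\cS$ is finite and only $J'=J$ occurs. Being convex and nonempty, $\cS$ is a single point.
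\end{proof}

We now prove the theorem. By Proposition~\ref{prop:l2}, we may assume that $\sum_k\eps_k^2=\infty$. Since $c^{n+1}-c^n\to0$, it suffices to consider $n=kL$. For $q\in\cS$ put $W_k(q)\defeq D(q\|c^{kL})$. By \eqref{eq:p3}, for large $k$,
\begin{equation}\label{eq:fejer}
W_{k+1}(q)\le W_k(q)-\eps_k^2\,\psi_q(\gamma(x_k))+C\cE_k.
\end{equation}

(a) By \eqref{eq:sum}, $\sum_k\cE_k<\infty$. Hence, for every $q\in\cS$, the sequence $W_k(q)$ converges and $\sum_k\eps_k^2\psi_q(\gamma(x_k))<\infty$. Fix one $q$. Along some subsequence, $\gamma(x_k)$ tends to a zero $c\in\cF$ of $\psi_q$, and so does $c^{kL}$. By Lemma~\ref{lem:mono}, $c\in\cS$. Thus $W_k(c)$ converges, and its limit is zero. It follows that $c^{kL}\to c$.

(b) Let $\cS=\{c^\star\}$ and $W_k=W_k(c^\star)$. For later use we prove a slightly stronger claim, which allows $\lim_k\eps_k>0$:
\begin{equation}\label{eq:claim}
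\text{for each $\beta>0$, if $\lim_k\eps_k$ is small enough, then $\limsup_kW_k\le2\beta$.}
\end{equation}
By Lemma~\ref{lem:approach}, we may assume that $s_k\le s$ for all large $k$, with $s$ as small as we wish. If $W_k\ge\beta$, then $c^{kL}$ is bounded away from $c^\star$, and so is $\gamma(x_k)$. Lemma~\ref{lem:mono} and compactness give $\psi_{c^\star}(\gamma(x_k))\ge\kappa_\beta>0$, with $\kappa_\beta$ independent of small $s$.

Suppose that $j$ is large and $W_i\ge\beta$ for $j\le i<k$. Then \eqref{eq:sum} and \eqref{eq:fejer} give
\[
W_k\le W_j-(\kappa_\beta-Cs)(t_k-t_j)+Cs^2.
\]
Take $Cs<\kappa_\beta$. Since $t_k\to\infty$, we have $W_k<\beta$ infinitely often. One period raises $W_k$ by at most $Cs$, so every late excursion above $\beta$ stays below $\beta+Cs+Cs^2$. This proves \eqref{eq:claim}. If $\eps_k\to0$, it applies to every $\beta$, and so $c^{kL}\to c^\star$. \qed

\subsection{Proof of Theorem \ref{thm:five}}

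Let $z=e^{2\pi\mathrm i/L}$ and write $1-z=h_*-\mathrm i\nu$. Because $L\ge5$,
\[
0<h_*<1,\qquad\nu>0.
\]
We use patterns $u_l=2\re(\hat uz^l)$, parametrized by $U\defeq\sqrt L(1-z)\hat u\in E_{\mathbb C}$. For $c\in\cF$, equations \eqref{eq:res} and \eqref{eq:g} become
\begin{equation}\label{eq:single}
g_i=|\mu_i\cdot W|^2,\qquad W=(1-z-H)^{-1}U,\qquad H\phi=\sum_i\frac{c_i\mu_i}{p}\,(\mu_i\cdot\phi).
\end{equation}
Since $H$ has real spectrum, these formulas make sense and are smooth in all parameters as long as $p=Mc$ is positive. The $\mu_i$ need not be positive, spanning, or regular.

We first build the drift from such degenerate objects and then perturb them into an instance. Let $\Sigma\defeq\{t\in\R^d:t_j\ge0,\ \sum_jt_j\le1\}$. A \emph{scheme} consists of
\begin{itemize}
\item distributions $\mu_i$, with zeros allowed, at least as many as there are letters;
\item an affine map $c:\Sigma\to\Delta^\circ$ such that $p=Mc(t)$ is positive and independent of $t$;
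\item a vector $U\in E_{\mathbb C}$.
\end{itemize}
To a scheme we attach the differential form
\[
\omega\defeq\sum_ig_i(c(t))\,dc_i(t)=\ip{W}{(dH)W}.
\]

\begin{lemma}\label{lem:dense}
The forms of schemes are dense among the $C^1$ one-forms on $\Sigma$.
\end{lemma}
\begin{proof}
Let $\cK$ be their closure. Scaling $U$ shows that $\cK$ is a cone. Given two schemes, take the disjoint unions of their alphabets and of their components, and put
\[
c=\tau c'\oplus(1-\tau)c'',\qquad U=U'\oplus U''.
\]
In \eqref{eq:single}, $H$ then acts blockwise and each $g_i$ is unchanged. This \emph{direct sum} has the form $\tau\omega'+(1-\tau)\omega''$. So $\cK$ is a convex cone.

Next let $p$ be uniform on $\{\pm1\}^2$, so that the coordinates $y_1,y_2$ are orthonormal in $E$. Take seven components $p(1+a)$, with the following weights. Each weight of a pair is split equally between its two members.
\[
\begin{array}{c|cccc}
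a&\pm y_1&\pm(y_1+y_2)/2&\pm(y_1-y_2)/2&0\\\hline
\text{weight}&h-\beta/2&\beta+2\theta&\beta-2\theta&1-h-3\beta/2
\end{array}
\]
Here $\beta>0$ is a small constant, and $h,\theta$ are affine functions of $t$ with $|h-h_*|\le\beta$ and $|\theta|<\beta/2$. The weights are positive because $0<h_*<1$. The span of $y_1,y_2$ is invariant under $H$, and on it
\[
H=\begin{pmatrix}h&\theta\\\theta&\beta/2\end{pmatrix}.
\]
Choose $U=y_1+\mathrm i(1-z-\beta/2)y_2$ and put $R=(h_*-h-\mathrm i\nu)^{-1}$. Then
\[
W_1=R(1+\mathrm i\theta)+O(\theta^2),\qquad W_2=\mathrm i+O(\theta).
\]
Let $\ell$ be any affine function. Take $h=h_*+\alpha\ell$ and $\theta=\pm\eta't_j$, with $\alpha$ and $\eta'>0$ small. Since $\operatorname{Im}R=\nu|R|^2$,
\[
\omega=|W_1|^2dh+2\re(\overline{W_1}W_2)\,d\theta
=\frac{\alpha\,d\ell\pm2\nu\eta'\,dt_j}{\nu^2+\alpha^2\ell^2}+O(\eta'^2)
\]
in $C^1(\Sigma)$.

The scheme with $h=h_*-\alpha\ell$ and $\theta=0$ has the form $-\alpha\,d\ell/(\nu^2+\alpha^2\ell^2)$. Add the two forms, divide by $2\nu\eta'$, and let $\eta'\to0$. This shows that
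\[
\pm\frac{dt_j}{\nu^2+\alpha^2\ell^2}\in\cK\qquad\text{for all small }\alpha.
\]
The set $\cK\cap(-\cK)$ is a closed linear space. It therefore contains the Taylor coefficients in $\alpha$ of these forms, and hence all the forms $\ell^{2k}dt_j$. The $2k$th powers of affine functions span the polynomials of degree at most $2k$, and polynomials are dense in $C^1(\Sigma)$.
\end{proof}

\emph{Choice of the form.} We may assume that $f_0$ has compact support. Put $t_0=1-\sum_{j\ge1}t_j$ and $\chi_j(t)=\log(t_j/t_0)$. Then $\chi$ is a diffeomorphism from the interior of $\Sigma$ onto $\R^d$, and $f_0\circ\chi$ extends smoothly to $\Sigma$. By Lemma~\ref{lem:dense}, there is a scheme whose form $\omega=\sum_j\omega_jdt_j$ satisfies
\[
\|(\omega_j\circ\chi^{-1})_j+f_0\|_{C^1(B)}<\eta/3.
\]
Denote its weights by $c'(t)$.

\emph{Choice of coordinates.} Replace $U$ by $U/\sqrt\tau$ and give this scheme weight $\tau$ in a direct sum. The other summand has $d+1$ identical uniform components, with weights $t_0,\dots,t_d$ and $U=0$. We call these components \emph{auxiliary}. Choose the size of their alphabet so that in total $|\cY|=I-d$. This is possible because a scheme has at least as many components as letters.

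The form of the sum is still $\omega$. The vectors $\xi^j\defeq\partial c/\partial t_j$ are linearly independent and lie in $\ker M$. Let $\cT_0$ be their span. Since $\sum_i\partial c'_i/\partial t_j=0$,
\[
\chi^\tau_j(t)\defeq\xi^j\cdot\log c(t)=(1-\tau)\chi_j(t)+\tau\,\frac{\partial c'}{\partial t_j}\cdot\log c'(t).
\]
The map $\chi^\tau$ is the gradient of a strictly convex function. As $\tau\to0$, it tends to $\chi$ with all derivatives on compact subsets of the interior of $\Sigma$. Hence $(\chi^\tau)^{-1}\to\chi^{-1}$ in $C^1(B)$. Fix $\tau$ so that
\begin{equation}\label{eq:close}
\|(\omega_j\circ(\chi^\tau)^{-1})_j+f_0\|_{C^1(B)}<2\eta/3.
\end{equation}

\emph{Perturbation to an instance.} There is a strictly positive column-stochastic matrix $M_1$, of the same size as $M$, with kernel $\cT_0$. To obtain one, take a linear surjection $\R^I\to\R^\cY$ with this kernel that preserves the sum of the coordinates, and move its columns most of the way to the uniform distribution.

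Put $M_\alpha=(1-\alpha)M+\alpha M_1$. The determinant of the induced map $\R^I/\cT_0\to\R^\cY$ is a polynomial in $\alpha$ that is nonzero at $\alpha=1$. For all small $\alpha>0$, the matrix $M_\alpha$ is therefore positive and surjective, with kernel $\cT_0$. The distribution $p_\alpha=M_\alpha c(t)$ does not depend on $t$. Together with $U_\alpha=U-p_\alpha\cdot U$, this defines an instance with $\cT=\cT_0$. The auxiliary coordinates show that $\cF=c(\Sigma)$.

This instance is regular. At any $c(t)$, all nonauxiliary weights and at least one auxiliary weight are positive. The other $d$ auxiliary coordinates form a coordinate system on $\cT$. So their columns are linear combinations of the remaining columns, which must then span $\R^\cY$.

Use the linear coordinates $\xi^j\cdot x$ on $\cT$. The point $x(c(t))$ has coordinates $\chi^\tau(t)$, and the drift there has components $-\xi^j\cdot g(c(t))$. By \eqref{eq:single}, these tend to $-\omega_j(t)$ in $C^1(\Sigma)$ as $\alpha\to0$. By \eqref{eq:close}, $\|f-f_0\|_{C^1(B)}<\eta$ for small $\alpha$.

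Finally, regularity is open, and $\cT$, $\gamma$, and $g$ depend smoothly on the instance. The strict inequality thus persists in a neighborhood, with the $\xi^j$ replaced by their projections onto the new kernel. \qed

\subsection{Proof of Corollary \ref{cor:chaos}}

In both parts we choose $f_0$ and apply Theorem~\ref{thm:five} with a large ball and a small $\eta$. We then take $\eps_0$ and $|m(c^0)|$ small. By Proposition~\ref{prop:track} and Gronwall's inequality, $X$ follows the flow of $f_0$ as closely as we wish on every time interval of length $2$ that starts in the region considered.

(a) In polar coordinates $(\varrho,\vartheta)$ on $\R^2$, let $f_0$ be given by $\dot\varrho=\varrho(1-\varrho^2)$ and $\dot\vartheta=1$. Its time-one map sends the annulus $\frac12\le\varrho\le2$ into its interior. It moves each point of the annulus by at least $\frac12\sin1>0.4$. If $X(0)$ lies in the annulus, then so do $X(1),X(2),\dots$, and consecutive terms differ by at least $\frac14$. So $x_k$ is bounded and does not converge. Since $|c^{kL}-\gamma(x_k)|\le Cs_0$, the points $c^{kL}$ stay in a compact subset of $\Delta^\circ$, where $x(\cdot)$ is continuous. Hence they do not converge either.

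(b) Smale's horseshoe \cite{smale67} can be taken to be the time-one map $\Psi$ of a compactly supported planar field $G(\vartheta,\zeta)$ that has period one in the time $\vartheta$ and vanishes for $|\vartheta|\le\frac14$. The square $[-1,1]^2$ contains disjoint closed vertical strips $S_0,S_1$ with $\Psi(S_\sigma)\subset\{|\zeta_2|<1\}$. One vertical edge of each strip is mapped into $\{\zeta_1<-1\}$ and the other into $\{\zeta_1>1\}$.

Embed the product of $\R/\mathbb Z$ and a large disc in $\R^3$, and let $f_0$ extend the field $(1,G)$. Start from $c^0=\gamma(x)$, where $x$ ranges over the segment $\{0\}\times[-1,1]\times\{0\}$. Write $X=(\vartheta,\zeta)$, with $\vartheta$ lifted to $\R$, and define
\[
\tau_0=0,\qquad\tau_{j+1}=\tau_j+j+1-\vartheta(\tau_j).
\]
As long as the points $\zeta(\tau_j)$ lie in the square, induction shows that $|\vartheta(\tau_{j+1})-j-1|$ and $|\zeta(\tau_{j+1})-\Psi(\zeta(\tau_j))|$ are uniformly small. All these quantities are continuous in $x$.

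Suppose that $\zeta(\tau_j)$ crosses the square between its vertical sides as $x$ runs over some closed subsegment. This holds for $j=0$. On a smaller subsegment it crosses $S_{\sigma_j}$ without leaving it. On a still smaller one, $\zeta(\tau_{j+1})$ crosses the square. A point common to these nested segments has $\zeta(\tau_j)\in S_{\sigma_j}$ for all $j$.

For $\sigma=0,1$, let $V_\sigma$ be the product of $\{|\vartheta|\le\frac18\}$ and a small closed neighborhood of $S_\sigma$. Let $V_2$ be the section $\vartheta=\frac12$. Since $G=0$ for $|\vartheta|\le\frac14$, the path visits these sets in the stated order. \qed

\section{Ordered Subsets}\label{sec:os}

\subsection{Setting}

Now let $\eps_k=\eps$ be constant. Then \eqref{eq:aam} with the data \eqref{eq:data} is the ordered subsets EM algorithm of Hudson and Larkin \cite{hl}. There are $L$ subsets sharing one underdetermined block $M$, as with repeated scans of one object, and $\eps$ measures their inconsistency. Convergence for consistent data is shown in \cite{hl}. For inconsistent data, methods of this type are observed in practice to approach a limit cycle \cite{byrne}.

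\subsection{Application: The Number of Subsets}

\begin{theorem}\label{thm:os}
If $2\le L\le4$, then for almost every instance and all sufficiently small $\eps>0$, a single $L$-periodic orbit attracts all of $\Delta^\circ$. It tends to $c^\star$ as $\eps\to0$.

If $L\ge5$, then on a nonempty open set of instances and for all sufficiently small $\eps>0$, a nonempty open set of initial points is attracted to no $L$-periodic orbit.
\end{theorem}
\begin{proof}
The second statement is Corollary~\ref{cor:chaos}(a). For the first, take an instance as in Lemma~\ref{lem:generic}, and let $J$ be the support of $c^\star$. By \eqref{eq:claim}, for small $\eps$ every sequence $c^{kL}$ eventually stays in any prescribed neighborhood of $c^\star$. By \eqref{eq:e}, it eventually satisfies $|e_k|\le K\eps^2$ for a constant $K$.

Let $j\notin J$. By regularity there is $\xi\in\cT$ supported on $J\cup\{j\}$ with $\xi_j=1$. Lemma~\ref{lem:generic} gives $\xi\cdot g(c^\star)=g_j(c^\star)-\mu_j\cdot\lambda>0$. By \eqref{eq:p2}, $\xi\cdot\log c^{kL}\to-\infty$, and so $c^{kL}_j\to0$. All limit points thus lie on the face of $\Delta$ with support $J$.

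Let $\cT_J$ consist of the vectors of $\cT$ supported on $J$. Define $x$, $\gamma$, and $f$ on this face as before, with $\cT_J$ in place of $\cT$, and put $x^\star=x(c^\star)$. For $0\ne\xi\in\cT_J$ we have $\xi\cdot g'(c^\star)\xi>0$. Otherwise Lemma~\ref{lem:mono} and \eqref{eq:kkt} would give a segment of equilibria. Put $\Gamma=\gamma'(x^\star)$ and $\|\xi\|^2=\xi\cdot\Gamma\xi$. Then
\[
\xi\cdot\Gamma f'(x^\star)\xi=-(\Gamma\xi)\cdot g'(c^\star)\Gamma\xi<0.
\]
Hence $\|1+\eps^2f'(x)\|\le1-\kappa'\eps^2$ for small $\eps$, for some $\kappa'>0$ and all $x$ in a fixed ball $B$ around $x^\star$.

Near $c^\star$, the pair $(x,e)$ is a coordinate system on the face that depends smoothly on $\eps$. By Lemma~\ref{lem:period}, $\Phi_\eps$ takes the form
\[
x^+=x+\eps^2f(x)+O(\cE),\qquad e^+=A(x)e+O(\eps^2+|e|^2),
\]
with $|A(x)|\le\rho$. Both remainders are smooth in $(x,e,\eps)$. In the first, the Taylor coefficients of $1,\eps,\eps^2$, and $e$ vanish identically in $x$. In the second, those of $1,\eps$, and $e$ do. On the convex set $B\times\{|e|\le K\eps^2\}$, the Jacobian is therefore
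\[
\begin{pmatrix}1+\eps^2f'(x)+O(\eps^3)&O(\eps)\\O(\eps^2)&A(x)+O(\eps)\end{pmatrix}.
\]
In the norm $\|x\|+\sqrt\eps\,|e|$, this matrix has norm at most $1-\kappa'\eps^2/2$ for small $\eps$.

Let $\Omega$ be the set of all limit points of all sequences $c^{kL}$ started in $\Delta^\circ$. It lies in this convex set, and $\Phi_\eps(\Omega)=\Omega$. Its diameter must therefore be zero. By \eqref{eq:claim}, its single point tends to $c^\star$ as $\eps\to0$.
\end{proof}

\section{Conclusions}\label{sec:concl}

A vanishing oscillation of the sets leaves the limit points of the AAM algorithm for mixtures optimal, but it can determine which optimum is reached and whether one is reached at all. Up to period four, the induced drift is monotone and almost always selects a single optimum. From period five on, it can approximate any vector field. Our results do not cover the exceptional null set of instances when $L\le4$ and $\sum_k\eps_k^3=\infty$, nor trajectories on which the floor of \cite{nsw} is active.

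\begin{thebibliography}{99}
\bibitem{cover} T. M. Cover, ``An algorithm for maximizing expected log investment return,'' \emph{IEEE Trans. Inf. Theory}, vol.~30, 1984.
\bibitem{ct} I. Csisz\'ar and G. Tusn\'ady, ``Information geometry and alternating minimization procedures,'' \emph{Statistics \& Decisions}, Suppl.~1, 1984.
\bibitem{nsw} U. Niesen, D. Shah, and G. Wornell, ``Adaptive alternating minimization algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009; arXiv:cs/0701043.
\bibitem{dm1} C. A. De Bernardi and E. Miglierina, ``A variational approach to the alternating projections method,'' arXiv:1907.13402.
\bibitem{dm2} C. A. De Bernardi and E. Miglierina, ``Regularity and stability for a convex feasibility problem,'' arXiv:2007.12486.
\bibitem{gpr} L. G. Gubin, B. T. Polyak, and E. V. Raik, ``The method of projections for finding the common point of convex sets,'' \emph{USSR Comput. Math. Math. Phys.}, vol.~7, 1967.
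\bibitem{bcc} J.-B. Baillon, P. L. Combettes, and R. Cominetti, ``There is no variational characterization of the cycles in the method of periodic projections,'' \emph{J. Funct. Anal.}, vol.~262, 2012.
\bibitem{bn} H. H. Bauschke and D. Noll, ``On cluster points of alternating projections,'' arXiv:1307.2712.
\bibitem{vaida} F. Vaida, ``Parameter convergence for EM and MM algorithms,'' \emph{Statistica Sinica}, vol.~15, 2005.
\bibitem{katz} G. S. Katzenberger, ``Solutions of a stochastic differential equation forced onto a manifold by a large drift,'' \emph{Ann. Probab.}, vol.~19, 1991.
\bibitem{lwa} Z. Li, T. Wang, and S. Arora, ``What happens after SGD reaches zero loss? A mathematical framework,'' in \emph{Proc. ICLR}, 2022.
\bibitem{bh} M. Bena\"im and M. W. Hirsch, ``Asymptotic pseudotrajectories and chain recurrent flows, with applications,'' \emph{J. Dynam. Differential Equations}, vol.~8, 1996.
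\bibitem{hs} J. Hofbauer and W. H. Sandholm, ``Stable games and their dynamics,'' \emph{J. Econom. Theory}, vol.~144, 2009.
\bibitem{smale76} S. Smale, ``On the differential equations of species in competition,'' \emph{J. Math. Biol.}, vol.~3, 1976.
\bibitem{afp} G. P. Andrade, R. Frongillo, and G. Piliouras, ``Learning in matrix games can be arbitrarily complex,'' in \emph{Proc. COLT}, 2021.
\bibitem{llps} M. Leshno, V. Ya. Lin, A. Pinkus, and S. Schocken, ``Multilayer feedforward networks with a nonpolynomial activation function can approximate any function,'' \emph{Neural Networks}, vol.~6, 1993.
\bibitem{ks} D. Kinderlehrer and G. Stampacchia, \emph{An Introduction to Variational Inequalities and Their Applications}. Academic Press, 1980.
\bibitem{bcr} J. Bochnak, M. Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{smale67} S. Smale, ``Differentiable dynamical systems,'' \emph{Bull. Amer. Math. Soc.}, vol.~73, 1967.
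\bibitem{hl} H. M. Hudson and R. S. Larkin, ``Accelerated image reconstruction using ordered subsets of projection data,'' \emph{IEEE Trans. Med. Imag.}, vol.~13, 1994.
\bibitem{byrne} C. L. Byrne, ``Convergent block-iterative algorithms for image reconstruction from inconsistent data,'' \emph{IEEE Trans. Image Process.}, vol.~6, 1997.
\end{thebibliography}

\end{document}
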